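\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\begin{center}
{\bf\Large A short proof of convergence for the\\ skip-free algorithm on trees}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
Collins's skip-free algorithm solves finite recurrent average cost Markov decision
processes that are skip-free in the negative direction on a tree. We give a short,
self-contained proof of the main theorem about it: every iteration either strictly
improves the policy or returns an optimal policy with the optimal average and relative
costs, and the algorithm stops after finitely many iterations. The proof rests on one
linear substitution and one induction from the leaves to the root. It needs no first
passage problem, no renewal theory and no prior existence theorem for the optimality
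equations. In place of recurrence, it assumes only that every action in a non-root state
leads to the parent state with positive probability.
\end{quote}

\noindent{\small KEYWORDS: Markov decision processes, Dynamic programming, Average cost,
Skip-free processes, Trees}

\section{Introduction}

Two standard ways to solve a finite average cost Markov decision process (MDP) are value
iteration, which has cheap steps but in general converges only in the limit, and policy
iteration, which terminates but solves a linear system at each step (Puterman 1994).
Collins (2015) obtained cheap steps and termination together for recurrent models whose
states form a rooted tree, and in which the process can leave a subtree only by moving
from its top node to that node's parent. Each iteration of this {\em skip-free algorithm}
is a single sweep through the tree. Our purpose is to simplify the proof that it works.

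The algorithm has several precursors. Low (1974) gave a related iteration for a birth and
death pricing model. Wijngaard \& Stidham (1986) and Stidham \& Weber (1989) studied
one-dimensional skip-free models by subtracting a constant from each one-step cost and
then solving a recursion. For more general MDPs, Bertsekas (1998) exploited the link
between average costs and stochastic shortest paths, and Ohnishi (1991) treated the
average cost problem as a fractional programme. From the latter viewpoint, the update of
the average cost resembles the method of Dinkelbach (1967).

The only earlier proof known to us is that of Collins, and it belongs to this tradition.
It introduces an auxiliary first return problem, solves it by extending a first passage
result of Stidham \& Weber, and transfers the solution back by the renewal-reward
theorem. This takes four lemmas, in addition to one that rewrites the optimality
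equations, and it uses the general theory of those equations.

We avoid the auxiliary problem altogether. A sweep with trial cost $x$ produces two
vectors $y,t$ and a correction $u$. The key observation is that the vector $y-ut$, which
the algorithm never forms, solves the evaluation equations of the new policy with average
cost $x+u$. The same vector is an upper bound for the $y$ of the next sweep, so the next
correction cannot be positive.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:alg} proves one elementary
lemma and states the algorithm and the theorem. Section~\ref{sec:proof} proves the theorem
and ends with remarks on variants. Numbered results of Collins refer to the arXiv version.

\section{The skip-free model}\label{sec:model}

Let the state space $S$ and the action set $A$ be finite. Action $a$ in state $i$ costs
$c_i(a)$ and leads to state $j$ with probability $p_{ij}(a)$. Write $X_s$ and $A_s$ for
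the state and action at time $s$. A policy $\pi$, which may be randomised and history
dependent, has average cost
\[
g_\pi(i)=\limsup_{m\to\infty}\frac1m\,
E_\pi\Big[\sum_{s=0}^{m-1}c_{X_s}(A_s)\;\Big|\;X_0=i\Big].
\]
It is {\em optimal} if it minimises this quantity for every $i$. We identify a map
$d:S\to A$ with the stationary deterministic policy it defines, and write $g(d)$ for its
average cost when that is the same from all states.

Suppose $S$ is the node set of a tree with root $0$. Let $\rho(i)$ be the parent of
$i\ne0$, let $\D(i)$ be the set of proper descendants of $i$, and let
$\T(i)=\{i\}\cup\D(i)$. Leaves may lie at any depth. Let $\Delta(0,j)$ be the set of nodes
other than $0$ on the path from $0$ to $j$. The model is {\em skip-free} (in the negative
direction) if every transition from $i$ goes into $\T(i)$ or, when $i\neq0$, to $\rho(i)$.
Put
\[
\bar p_{ik}(a)=\sum_{j\in\T(k)}p_{ij}(a),\qquad
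q_i(a)=p_{i\rho(i)}(a)\quad(i\ne0),\qquad q_0(a)=0 .
\]
We assume that
\begin{equation}\label{eq:P}
q_i(a)>0\qquad\text{for all } i\ne0 \text{ and } a\in A. \tag{P}
\end{equation}
Collins assumes that the model is {\em recurrent}, meaning that every stationary
deterministic policy gives an irreducible chain. That implies (\ref{eq:P}): if
$q_i(a)=0$, then a policy that uses $a$ in state $i$ can never leave $\T(i)$, and so never
reaches $0$ from $i$.

\section{The skip-free algorithm}\label{sec:alg}

The average cost optimality equations are
\begin{equation}\label{eq:oe}
h_i=\min_a\Big\{c_i(a)-g+\sum_j p_{ij}(a)h_j\Big\},\qquad i\in S.
\end{equation}
The {\em normalised relative costs} $h^*$ are given by the solution $(g^*,h^*)$ with
$h^*_0=0$. Its existence and uniqueness will come out of the proof.

For a number $x$ and a vector $z=(z_k)_{k\ne0}$, define
\[
F_i(a;x,z)=c_i(a)-x+\sum_{k\in\D(i)}\bar p_{ik}(a)z_k .
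\]
This involves only the $z_k$ with $k\in\D(i)$, and is nondecreasing in each of them.
Throughout, a product such as $q_0(a)z_0$ is read as $0$.

The following lemma is not new. Its identity is the calculation behind Lemma~1 of Collins
(2015); for a path, see also the proof of Proposition~2.7 in Chen \& Zhang (2014). The rest
is the usual verification argument (Puterman 1994, \S8.4).

\begin{lemma}\label{lem:ver}
In a finite skip-free model, fix $x$ and $z$, and put $h_j=\sum_{k\in\Delta(0,j)}z_k$.
Then, for all $i$ and $a$,
\begin{equation}\label{eq:id}
c_i(a)-x+\sum_jp_{ij}(a)h_j-h_i=F_i(a;x,z)-q_i(a)z_i .
\end{equation}
Call this common value $R_i(a)$.\\
(a) If $R_i(d(i))=0$ for all $i$, then $g_d(i)=x$ for all $i$.\\
(b) If $R_i(a)\ge0$ for all $i$ and $a$, then $g_\pi(i)\ge x$ for all $\pi$ and $i$.
\end{lemma}

\noindent{\bf Proof}
The sum $h_j$ contains the term $z_k$ exactly when $j\in\T(k)$. In one transition from
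$i$, the sum therefore loses $z_i$ with probability $q_i(a)$, gains $z_k$ with probability
$\bar p_{ik}(a)$ for each $k\in\D(i)$, and is otherwise unchanged. This is (\ref{eq:id}).
Summing along the process, under any policy and from any initial state, gives
\[
E_\pi\sum_{s<m}c_{X_s}(A_s)=mx+E_\pi\sum_{s<m}R_{X_s}(A_s)+E_\pi[h_{X_0}-h_{X_m}].
\]
The last term is bounded. Divide by $m$ and let $m\to\infty$ to obtain (a) and (b).
\hfill$\Box$

\bigskip
\noindent{\bf Skip-free algorithm} (Collins 2015)

\medskip
\noindent A {\em sweep at $x$} is the following computation, in which
$W_i(a)=1+\sum_{k\in\D(i)}\bar p_{ik}(a)t_k$ and ties are broken arbitrarily.
Visit each $i\ne0$ after all its descendants, and set
\begin{equation}\label{eq:y}
y_i=\min_a\frac{F_i(a;x,y)}{q_i(a)},\qquad a_i=\text{a minimiser},\qquad
t_i=\frac{W_i(a_i)}{q_i(a_i)} .
\end{equation}
By induction every $t_i$ is positive, so $W_0(a)\ge1$. At the root, set
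\begin{equation}\label{eq:u}
u=\min_a\frac{F_0(a;x,y)}{W_0(a)},\qquad a_0=\text{a minimiser}.
\end{equation}

\noindent 1. \underline{Initialisation}: Take any $d_0:S\to A$. Sweep at $x=0$, allowing
only the action $d_0(i)$ in each state $i$, and put $g_0=u$.

\medskip
\noindent 2. \underline{Iteration}: Sweep at $x=g_n$, allowing all actions. Put
$d_{n+1}(i)=a_i$ for all $i$, and $g_{n+1}=g_n+u$.

\medskip
\noindent 3. \underline{Termination}: Repeat step 2 while $u<0$, and stop when $u=0$.

\begin{theorem}[Collins]\label{th:main}
Apply the algorithm to a finite skip-free average cost MDP that is recurrent or, more
generally, satisfies (\ref{eq:P}). Then $g_n=g(d_n)$ for every $n$, and the following hold.\\
(i) Every iteration gives $g_{n+1}\le g_n$. If $g_{n+1}<g_n$, then $d_{n+1}$ is strictly
better than $d_n$. If $g_{n+1}=g_n$, then $d_{n+1}$ is optimal, and the unique normalised
solution of (\ref{eq:oe}) is
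\[
g^*=g_{n+1},\qquad h^*_0=0,\qquad h^*_j=\sum_{k\in\Delta(0,j)}y_k\quad(j\ne0),
\]
where $y$ is the vector computed in that iteration.\\
(ii) The algorithm stops after finitely many iterations.
\end{theorem}

\noindent{\bf Remarks}
(1) Our $u$ is Collins's $u_0$. We omit Collins's quantity $t_0$, which no other step of
the algorithm uses.
(2) The algorithm displayed in the arXiv version lacks the factor $t_k$ in the recursion
for $t_i$. This is a misprint, since the proof of Lemma~6 there uses the recursion in
(\ref{eq:y}). The factor is needed: with a single action, unit costs, $p_{01}=1$ and
$p_{10}=p_{12}=p_{21}=p_{22}=\frac12$, omitting it gives $g_0=\frac54$ instead of $1$.
(3) The same display has $a_0$ in place of $a$ in the denominator of the minimisation in
(\ref{eq:u}). The proof covers both readings, as the second remark after it explains.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

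\noindent{\em Evaluation.}
Take any sweep, including the initial one, and put $z=y-ut$. Then, for every $i$,
\[
F_i(a_i;x+u,z)=F_i(a_i;x,y)-uW_i(a_i)=q_i(a_i)z_i .
\]
The first equality is linearity. The second is (\ref{eq:y}) when $i\ne0$, and
(\ref{eq:u}) when $i=0$. Thus the sweep that produces $d_n$ and $g_n$ also gives a vector
$z$ with
\begin{equation}\label{eq:ev}
F_i(d_n(i);g_n,z)=q_i(d_n(i))\,z_i,\qquad i\in S.
\end{equation}
By Lemma~\ref{lem:ver}(a), $g(d_n)=g_n$.

\medskip
\noindent{\em Improvement.}
Keep this $z$, and let $y$ and $u$ now come from the next sweep, at $x=g_n$. If
$y_k\le z_k$ for all $k\in\D(i)$, as holds vacuously at a leaf, then (\ref{eq:ev}) gives
\[
F_i(d_n(i);g_n,y)\le q_i(d_n(i))\,z_i .
\]
For $i\ne0$, trying the action $d_n(i)$ in (\ref{eq:y}) then shows that $y_i\le z_i$. By
induction from the leaves, the displayed inequality holds in every state. At the root its
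right side is $0$, so $u\le0$ by (\ref{eq:u}). Hence $g_{n+1}\le g_n$.

\medskip
\noindent{\em Optimality.}
Suppose $g_{n+1}=g_n$, that is, $u=0$. Then (\ref{eq:y}) and (\ref{eq:u}) say that
\[
F_i(a;g_n,y)\ge q_i(a)y_i\quad\text{for all $i$ and $a$, with equality when } a=a_i .
\]
By Lemma~\ref{lem:ver}(b), no policy has average cost below $g_n=g(d_{n+1})$, so $d_{n+1}$
is optimal. By (\ref{eq:id}), the stated pair $(g^*,h^*)$ solves (\ref{eq:oe}).

For uniqueness, let $(g,h)$ be any solution of (\ref{eq:oe}) with $h_0=0$, and apply
Lemma~\ref{lem:ver} to $g$ and the increments $h_k-h_{\rho(k)}$. Parts (a) and (b) show that
$g$ is the optimal average cost, so $g=g_n$. By (\ref{eq:id}) and (\ref{eq:P}), the
increments then obey the recursion (\ref{eq:y}) that determines $y$. Hence $h=h^*$, which
completes (i).

\medskip
\noindent{\em Termination.}
While $u<0$, the costs $g(d_n)$ strictly decrease, so no policy is repeated. There are only
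finitely many maps $S\to A$, and (ii) follows. \hfill$\Box$

\bigskip
\noindent{\bf Remarks}
(1) The substitution $z=y-ut$ takes the place of Collins's Lemma~6 and the renewal-reward
theorem. The comparison $y\le z$, together with Lemma~\ref{lem:ver}, takes the place of
Collins's Lemmas~4, 5 and~7 and the first passage result behind them. At no point do $y$
and $t$ have to be interpreted as expected costs or times.

\medskip
\noindent(2) Suppose $a_0$ is chosen to minimise $F_0(a;x,y)/w(a)$ for arbitrary positive
weights $w(a)$, and $u=F_0(a_0;x,y)/W_0(a_0)$. The theorem still holds. Indeed, the
evaluation step does not use minimality, and the later steps need only that $u$ has the
same sign as $\min_aF_0(a;x,y)$. In a recurrent model with more than one state, the weights
$1-p_{00}(a)$, $1$ and $W_0(a)$ give the three variants in Collins's Lemma~7. A denominator
that does not vary with $a$ amounts to $w=1$.

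\medskip
\noindent(3) The argument also handles the modification for communicating models in
Collins (2015, \S4.3). Here each state can be reached from every other under some policy.
Condition (\ref{eq:P}) may fail, but $B_i=\{a:q_i(a)>0\}$ is nonempty for $i\ne0$.
Initialise as before, with $d_0(i)\in B_i$ for $i\ne0$. In each iteration, minimise over
$B_i$ in (\ref{eq:y}), and let $u$ be the minimum of $F_r(b;x,y)/W_r(b)$ over all pairs
$(r,b)$ with $q_r(b)=0$. For a minimising pair, the new policy is defined on $\T(r)$, and
uses $b$ in state $r$ and $a_i$ in each $i\in\D(r)$.

This policy never leaves $\T(r)$, so the evaluation and improvement steps apply on $\T(r)$
with $r$ as root. There are finitely many such policies, so eventually $u=0$. At that point
$F_i(a;g_n,y)\ge q_i(a)y_i$ for all $i$ and $a$. By Lemma~\ref{lem:ver}(b), $g_n$ is then a
lower bound for every policy and initial state, and it is attained on $\T(r)$. In each
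remaining state, choose an action that can make the first move on a shortest path of
possible transitions to $\T(r)$. The process then enters $\T(r)$ in finite expected time,
so the extended policy is optimal from every state.

\section*{References}

\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=2pt}

\item Bertsekas, D.P. (1998), `A new value iteration method for the average cost dynamic
programming problem', {\em SIAM Journal on Control and Optimization} {\bf 36}(2), 742--759.

\item Chen, M.-F. \& Zhang, Y.-H. (2014), `Unified representation of formulas for single
birth processes', arXiv:1411.6099.

\item Collins, E.J. (2015), `Models and algorithms for skip-free Markov decision processes
on trees', {\em Journal of the Operational Research Society} {\bf 66}(10), 1595--1604.
arXiv:1309.4291.

\item Dinkelbach, W. (1967), `On nonlinear fractional programming', {\em Management
Science} {\bf 13}(7), 492--498.

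\item Low, D.W. (1974), `Optimal dynamic pricing policies for an M/M/s queue',
{\em Operations Research} {\bf 22}(3), 545--561.

\item Ohnishi, M. (1991), `On policy iteration and the Newton--Raphson method in Markov
decision processes' (in Japanese), {\em RIMS K\^oky\^uroku} {\bf 747}, 82--92.

\item Puterman, M.L. (1994), {\em Markov Decision Processes: Discrete Stochastic Dynamic
Programming}, Wiley, New York.

\item Stidham, S. \& Weber, R.R. (1989), `Monotonic and insensitive optimal policies for
control of queues with undiscounted costs', {\em Operations Research} {\bf 37}(4), 611--625.

\item Wijngaard, J. \& Stidham, S. (1986), `Forward recursion for Markov decision processes
with skip-free-to-the-right transitions, Part I: Theory and algorithm', {\em Mathematics of
Operations Research} {\bf 11}(2), 295--308.

\end{list}

\end{document}
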